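# Causal Reasoning with Weak Edges: A Root-N-or-Never Law for Generic Discrete Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial ancestral graphs support predictions about interventions when certain conditional independences hold exactly. A finite sample can only show that they hold approximately, and the usual faithfulness assumption then provides no error bound. We study discrete causal networks with latent variables in which the graph and the strengths of its edges are arbitrary, while the remaining details of the mechanisms, their *tables*, are generic. There are two main results.

First, under a scale-free form of faithfulness, every polynomial identity among post-intervention probabilities that a partial ancestral graph entails holds with an error linear in the violation of the graph's independences, provided its dependences are bounded away from zero. For a fixed set of variables, the assumption holds with high probability over the tables, uniformly in the graph and the edge strengths.

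Second, for a fixed set of variables whose latent members have sufficiently many values, we construct confidence intervals for causal effects when the graph is unknown. Averaged over a given density for the tables, their coverage is correct for every sample size, graph and choice of edge strengths. For almost all tables, either their length is $O_P(N^{-1/2})$ or no asymptotically valid intervals shrink at all. The first case includes every effect identified by the partial ancestral graph, and some effects that it does not identify. An appendix allows unboundedly many confounders, for unconditional effects identified by that graph and under more specific distributional assumptions.

**Keywords:** ancestral graphs, do-calculus, faithfulness, honest confidence intervals, latent variables

## 1. Introduction

Much of the appeal of ancestral graphs lies in the prospect of predicting the result of an intervention without being told the causal structure. One learns a partial ancestral graph (PAG) from the observed conditional independences, and then derives what holds in all the causal graphs it represents. Zhang (2008) supplied a *do*-calculus for the second step. Complete calculi and identification algorithms have followed (Jaber et al., 2019, 2022; Chen and Mooij, 2026).

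This theory takes the observational distribution as known. Two difficulties arise when we have only a sample.

First, a sample cannot distinguish a small dependence from none, and a small dependence may result from large influences that nearly cancel. Faithfulness excludes only exact cancellation. Consequently, even effects identified by the PAG admit in general no uniformly consistent estimator (Robins et al., 2003; see also Cornia and Mooij, 2014).

Second, a dependence may be small because the edges that produce it are weak. Robins and Wasserman (1999) argued that weak confounding should be expected almost everywhere. The learned PAG will then usually be false, and we need to know how wrong its predictions are. Strong faithfulness (Zhang and Spirtes, 2003) excludes all small dependences, and so assumes this difficulty away. It is also restrictive (Uhler et al., 2013).

One might hope that a network whose independences nearly match a PAG is comparably near to a network that the PAG represents. An example of Zhang (2008, Figure 8) shows why this fails. In $X\leftarrow Y\to Z$, either edge may be confounded without disturbing the independence of $X$ and $Z$ given $Y$, but they may not both be. Confound both, each with strength $t$. The independence is violated by an amount $\varepsilon$ of order at most $t^2$. Yet the network differs by order $t$ from every network represented by the PAG.

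Our first main result is that the PAG's predictions are nevertheless accurate to order $\varepsilon$, under a version of faithfulness that permits arbitrarily weak edges (Section 4). The result covers every polynomial consequence of the PAG, however it is derived. We also show that the assumption is typical, uniformly over edge strengths (Section 3).

Our second main result determines when a causal effect can be given a shrinking error bar by any method (Section 5). Fix a finite set of discrete variables, and suppose the latent ones have sufficiently many values. Let the graph and its edge strengths be chosen adversarially, possibly depending on the sample size $N$, and let the tables be drawn from a given density. We construct intervals that have the right coverage in this setting. For almost all tables, they shrink at the parametric rate whenever any asymptotically valid intervals shrink. The proof goes beyond PAGs and uses all the equality constraints of a latent variable model.

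Appendix A removes the bound on the number of latent variables for unconditional effects identified by a PAG. There the confounders are independent fair coins, the edges operate independently with bounded total strength, and the tables are uniformly distributed.

## 2. Causal Bayesian Networks with Weak Edges

Let $\mathbf V=\mathbf O\cup\mathbf L$ be a finite set of observed and latent variables. Each $V\in\mathbf V$ has a finite number $k_V\ge2$ of values. Put $n=|\mathbf O|$ and $M=\binom{|\mathbf V|}{2}$, and let $\Omega$ be the set of joint values of $\mathbf O$. We identify a graph on $\mathbf V$ with its set of edges. Latent variables may have parents.

A causal Bayesian network consists of a directed acyclic graph (DAG) and a *mechanism* for each variable, that is, its conditional distribution given its parents. We write $P$ for the distribution of $\mathbf O$. For disjoint $\mathbf X,\mathbf Y\subseteq\mathbf O$, the post-intervention probability $P_{\mathbf x}(\mathbf y)$ is given by the truncated factorization (Spirtes et al., 1993; Pearl, 2000). We allow $\mathbf X=\emptyset$.

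We want to separate how strong an edge is from what it does. To this end, think of a weak edge as one that operates in a small fraction of the population.

**Definition 1 (Profile)** *A profile $\rho$ is the distribution of a random directed graph $\Gamma$ on $\mathbf V$ such that*

*i. some DAG contains every possible value of $\Gamma$;*

*ii. the parent sets of the vertices in $\Gamma$ are mutually independent; and*

*iii. the weights $w(H)=\Pr(H\subseteq\Gamma)$ satisfy $w(H\cup H')\ge w(H)w(H')$.*

A single DAG is a profile. So is a DAG whose edges operate independently with arbitrary probabilities. The set of all profiles is compact. Let $G_\rho$ be the union of the possible values of $\Gamma$. By (iii), $w(G_\rho)>0$.

A *system of tables* $\theta$ gives a conditional probability table $\theta_{V,\mathbf T}$ for every $V$ and every $\mathbf T\subseteq\mathbf V\setminus\{V\}$. The set $\Theta$ of these systems is a product of simplices. "Almost every" refers to its normalized Lebesgue measure. The *network* $(\rho,\theta)$ is the causal Bayesian network with DAG $G_\rho$ and mechanisms

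$$p_V=\sum_{\mathbf T}\Pr(\mathbf{Pa}_\Gamma(V)=\mathbf T)\,\theta_{V,\mathbf T}.\tag{1}$$

Each mechanism enters the truncated factorization at most once. So by (ii), every probability $q=P_{\mathbf x}(\mathbf y)$ satisfies

$$q(\rho,\theta)=\mathbb E\,q(\Gamma,\theta).\tag{2}$$

The mixture in (1) need not be taken literally, because it also represents edges that are weak in the ordinary sense. Suppose all entries of a mechanism $p$ are at least $\eta$. Suppose changing the parent $A_j$ changes an entry by at most $t_j$, where $t_1\ge\dots\ge t_k>0$ and $\sum t_j\le\eta$. Let $p^j$ be $p$ with $A_{j+1},\dots,A_k$ held at reference values. Then

$$p=\Big(1-\sum_j\frac{t_j}{\eta}\Big)p^0+\sum_j\frac{t_j}{\eta}\Big[p^0+\frac{\eta}{t_j}(p^j-p^{j-1})\Big].$$

Each bracket is a probability table. The parent sets are nested, which gives (iii), and the edge from $A_j$ operates with probability at most $kt_j/\eta$. Decompositions of this kind are familiar from the theory of stochastic processes (Kalikow, 1990).

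**Definition 2 (Causal polynomial)** *A causal polynomial $F$ is a polynomial in the probabilities $P_{\mathbf x}(\mathbf y)$. We write $\|F\|$ for the sum of the absolute values of its coefficients. A DAG $H$ entails $F=0$ if $F(H,\theta)=0$ for every $\theta$.*

After clearing denominators, conditional independences, statements of invariance and conclusions of the *do*-calculus all have the form $F=0$. Whatever a DAG entails is also entailed by its subgraphs.

The following lemma converts entailment into an error bound. A maximum over the empty set is taken to be zero.

**Lemma 3** *For every network and every causal polynomial $F$ of degree at most $d$, where $d\ge1$,*

$$|F(\rho,\theta)|\le\|F\|\,(d+1)^M\max\{w(H):H\text{ does not entail }F=0\}.$$

**Proof** Given in Appendix B. ■

## 3. Proportional Faithfulness

For $A,B\in\mathbf O$ and $\mathbf C\subseteq\mathbf O\setminus\{A,B\}$, call the quantities

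$$P(a,b,\mathbf c)P(\mathbf c)-P(a,\mathbf c)P(b,\mathbf c)$$

the *minors* of the triple $(A,B\mid\mathbf C)$. The triple's *dependence* $\delta(A,B\mid\mathbf C)$ is the largest absolute value of a minor. Its *connection strength* $s(A,B\mid\mathbf C)$ is the largest weight of a DAG in which $A$ and $B$ are d-connected given $\mathbf C$. Lemma 3 gives a quantitative Markov condition:

$$\delta(A,B\mid\mathbf C)\le 2\cdot3^M\,s(A,B\mid\mathbf C).\tag{3}$$

The corresponding faithfulness condition is its converse.

**Definition 4 (Proportional faithfulness)** *For $\kappa>0$, a network is $\kappa$-faithful if $\delta(A,B\mid\mathbf C)\ge\kappa\,s(A,B\mid\mathbf C)$ for every observed triple.*

A dependence may thus be as small as we like, as long as the paths producing it are weak. The idea of bounding dependence below in proportion to causal strength is due to earlier work on linear models (see Zhang and Spirtes, 2003; Spirtes and Zhang, 2014).

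Latent variables also impose equality constraints other than independences, and we will need a similar condition for those. Let $\mathcal Z(G)$ be the real Zariski closure of $\{P(G,\theta):\theta\in\Theta\}$. This is the set defined by all polynomial equations in $P$ that $G$ entails. It is irreducible, being the closure of a polynomial image of a convex set.

For each of the finitely many sets $\mathcal Z(G)$, fix finitely many generators of its ideal. Let $\mathcal F$ consist of all these generators and all minors.

**Definition 5 (Regularity)** *A network $(\rho,\theta)$ is $\kappa$-regular if*

$$|f(\rho,\theta)|\ge\kappa\max_{\theta'\in\Theta}|f(\rho,\theta')|\qquad\text{for every }f\in\mathcal F.$$

*It is regular if it is $\kappa$-regular for some $\kappa>0$.*

The $\kappa$-regular networks form a compact set. Since $w(G_\rho)>0$, the mechanisms available with profile $\rho$ include an open set of mechanisms for $G_\rho$. Hence a polynomial in $P$ vanishes for all tables with profile $\rho$ if and only if it vanishes on $\mathcal Z(G_\rho)$. Two facts follow.

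**(R1)** A network is regular if and only if every member of $\mathcal F$ that vanishes at its distribution $P$ vanishes on $\mathcal Z(G_\rho)$.

**(R2)** Two regular networks with the same $P$ have the same set $\mathcal Z$. Indeed, by (R1), the generators for each set vanish on the other.

**Lemma 6** *There is a constant $c>0$, depending only on the variables, such that every triple has a minor $f$ with $\max_\theta|f(\rho,\theta)|\ge c\,s(A,B\mid\mathbf C)$ for all profiles $\rho$.*

**Proof** Given in Appendix B. ■

We use two published bounds on how often a polynomial is small.

**Proposition 7** *Let $\theta$ be uniformly distributed on a convex body of dimension $D$, and let $f$ be a nonzero polynomial of degree at most $d$, where $d\ge1$. For every $\eta>0$:*

*1. (Brudnyi and Ganzburg, 1973) $\Pr(|f|\le\eta\max|f|)\le4D\eta^{1/d}$.*

*2. (Carbery and Wright, 2001) $\Pr\big(|f|\le\eta(\mathbb Ef^2)^{1/2}\big)\le Cd\,\eta^{1/d}$, for an absolute constant $C$.*

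**Theorem 8** *Every $\kappa$-regular network is $c\kappa$-faithful. Moreover, there are constants $C$ and $d$, independent of $\rho$, such that the set of $\theta$ for which $(\rho,\theta)$ is not $\kappa$-regular has measure at most $C\kappa^{1/d}$. In particular, for every distribution $\mu$ on $\Theta$ that has a density,*

$$\lim_{\kappa\to0}\ \sup_\rho\ \mu\{\theta:(\rho,\theta)\text{ is not }\kappa\text{-regular}\}=0.$$

**Proof** The first statement follows from Lemma 6. For $f\in\mathcal F$, the polynomial $f(\rho,\cdot)$ has degree at most $|\mathbf V|\deg f$. If it is zero, the inequality in Definition 5 is trivial. Otherwise apply the first part of Proposition 7, and sum over $\mathcal F$. The last statement follows from the absolute continuity of $\mu$. ■

Meek (1995) showed that almost all tables are faithful to a given DAG. Theorem 8 is a version of that fact which is uniform in the edge strengths. No such uniformity holds for strong faithfulness, since by (3) it fails for all tables once a nonzero connection strength is small enough.

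## 4. Stability of the Do-Calculus

A DAG on $\mathbf V$ determines a maximal ancestral graph (MAG) on $\mathbf O$ with the same separations among the observed variables. Two variables are adjacent in the MAG exactly when no observed set separates them (Richardson and Spirtes, 2002). A PAG $\mathcal P$ stands for a class of MAGs with the same separations. It *represents* a DAG if the DAG has exactly those separations on $\mathbf O$.

We need one standard fact. *If two MAGs have the same adjacencies, and every separation of the first holds in the second, then they have the same separations.* Markov equivalence is determined by adjacencies, unshielded colliders, and the status of the discriminated vertex on discriminating paths common to both graphs (Spirtes and Richardson, 1996). In each of the last two cases, the vertex is a collider exactly when it is absent from a separating set for the endpoints, whichever separating set is used. Under the hypothesis, the two MAGs share such a set.

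Say that $P$ *fits* $\mathcal P$ *within* $(\varepsilon,\lambda)$, where $0<\lambda\le1$, if $\delta\le\varepsilon$ for the triples separated in $\mathcal P$ and $\delta\ge\lambda$ for all other triples. This is a property of $P$ alone. The true DAG need not be represented by $\mathcal P$, and may be complete.

**Theorem 9 (Stability)** *Let $\mathcal P$ be a PAG with $e$ edges. Let $F$ be a causal polynomial of degree at most $d$, where $d\ge1$, such that every DAG on $\mathbf V$ represented by $\mathcal P$ entails $F=0$. If a $\kappa$-faithful network fits $\mathcal P$ within $(\varepsilon,\lambda)$, then*

$$|F(\rho,\theta)|\le\|F\|\,(d+1)^M\Big(\frac{2\cdot3^M}{\lambda}\Big)^{e}\,\frac{\varepsilon}{\kappa}.$$

**Proof** Put $\lambda'=\lambda/(2\cdot3^M)$. Let $H_0$ be a DAG of positive weight that does not entail $F=0$. We enlarge it step by step inside $G_\rho$, stopping when it d-connects a triple separated in $\mathcal P$.

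Suppose we have not stopped at $H_i$, so that it has all the separations of $\mathcal P$. It is not represented by $\mathcal P$, since then its subgraph $H_0$ would entail $F=0$. So it separates a triple that $\mathcal P$ does not. That triple has dependence at least $\lambda$. By (3), it is d-connected in some DAG of weight at least $\lambda'$. Let $H_{i+1}$ be the union of this DAG and $H_i$. Then $w(H_{i+1})\ge\lambda'w(H_i)$.

Each step destroys a separation. By the fact above, it therefore adds an adjacency to the MAG. By the same fact, until we stop, the adjacencies of the MAG form a proper subset of those of $\mathcal P$. So we stop at some $H_j$ with $j\le e$.

The triple that causes us to stop has dependence at most $\varepsilon$. Hence

$$(\lambda')^e\,w(H_0)\le w(H_j)\le\varepsilon/\kappa.$$

Lemma 3 completes the proof. ■

**Corollary 10** *Suppose $\mathcal P$ identifies $P_{\mathbf x}(\mathbf y\mid\mathbf z)$ by a formula $a(P)/b(P)$, where $a$ and $b$ are polynomials and $b>0$ on positive distributions. If a $\kappa$-faithful network with positive $P$ fits $\mathcal P$ within $(\varepsilon,\lambda)$, then*

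$$\Big|P_{\mathbf x}(\mathbf y\mid\mathbf z)-\frac{a(P)}{b(P)}\Big|\le\frac{C\,\varepsilon}{\kappa\,\lambda^e\,b(P)\,P(\mathbf x,\mathbf z)},$$

*where $C$ depends only on the variables and the formula.*

**Proof** Apply Theorem 9 to $F=b(P)P_{\mathbf x}(\mathbf y,\mathbf z)-a(P)P_{\mathbf x}(\mathbf z)$, and use $P_{\mathbf x}(\mathbf z)\ge P(\mathbf x,\mathbf z)$. ■

The formulas returned by the complete algorithms of Jaber et al. (2019, 2022) have this form.

Return now to the example of Section 1. Let the edges $X\leftarrow Y\to Z$ and $L_1\to Y\leftarrow L_2$ always operate. Let $L_1\to X$ and $L_2\to Z$ operate independently with probability $t$. By (3), $\delta(X,Z\mid Y)=O(t^2)$. For generic tables, the two biases

$$\beta_X=P(x\mid y)-P_y(x),\qquad\beta_Z=P(z\mid y)-P_y(z)$$

are nonzero constant multiples of $t$.

In a DAG that d-separates $X$ and $Z$ given $Y$, at least one of these two variables is neither a cause of $Y$ nor confounded with it, and its bias is zero. So the PAG entails $\beta_X\beta_Z=0$. This identity holds up to order $t^2$, as Theorem 9 requires, although every network represented by the PAG gets one of the two biases wrong by order $t$. Theorem 9 therefore cannot be proved by deleting weak edges and appealing to continuity.

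## 5. Confidence Intervals

Fix an effect $\psi=P_{\mathbf x}(\mathbf y\mid\mathbf z)$, with $\mathbf X,\mathbf Y,\mathbf Z$ disjoint. It is defined and continuous at every network with positive $P$. Fix also a distribution $\mu$ on $\Theta$ with a density, and a level $\alpha\in(0,1/2)$. An *interval procedure* maps $N$ independent observations from $P$ to an interval $J_N$. It is not told the profile.

**Definition 11 (Validity and honesty)** *An interval procedure is asymptotically valid if, for every $\rho$ and almost every $\theta$,*

$$\liminf_{N\to\infty}\ {\Pr}_{\rho,\theta}\big(\psi(\rho,\theta)\in J_N\big)\ge1-\alpha.$$

*It is honest if, in addition, for every $N$ and every $\rho$,*

$$\int{\Pr}_{\rho,\theta}\big(\psi(\rho,\theta)\in J_N\big)\,d\mu(\theta)\ge1-\alpha.$$

Honesty places no prior on graphs or edge strengths. In particular, it must hold when confounding is set just below the level detectable at the given sample size. It does assume that the tables are not tuned to the strengths.

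Say that the latent variables are *rich* if each has at least $2^{n|\Omega|}$ values. We have not tried to reduce this number. Its purpose is to ensure that equality constraints come from the graph and not from the sizes of the latent state spaces.

The next lemma says that edges which break an equality constraint do so at first order in their weight.

**Lemma 12** *Suppose the latent variables are rich. There is a constant $c>0$ with the following property. If $G\subseteq H$ are DAGs with $\mathcal Z(G)\ne\mathcal Z(H)$, then some generator $f$ for $\mathcal Z(G)$ satisfies $\max_\theta|f(\rho,\theta)|\ge c\,w(H)$ for all profiles $\rho$.*

**Proof** Given in Appendix B. ■

We also need some facts about generic distributions. The *fiber* of $H$ over $P_0$ is the set $\{\theta\in\Theta:P(H,\theta)=P_0\}$.

**Lemma 13** *Let $\mathcal Z=\mathcal Z(G)$ have dimension $r$. There are a polynomial $R(P,t)$ and a countable union $\mathcal E$ of proper subvarieties of $\mathcal Z$ such that the following hold for every positive distribution $P_0\in\mathcal Z\setminus\mathcal E$ and every $H$ with $\mathcal Z(H)=\mathcal Z$.*

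*(1) $\mathcal Z$ is an $r$-dimensional manifold near $P_0$. The interior points of $\Theta$ at which $P(H,\cdot)$ has rank $r$ are dense in the fiber of $H$ over $P_0$.*

*(2) $R(P_0,\cdot)$ is a nonzero polynomial with only simple roots.*

*(3) If that fiber is nonempty and $\psi$ is constant on it, then $R(P,\psi)=0$ in every network $(H,\theta)$ with positive $P$.*

**Proof** Given in Appendix B. ■

Call a network *generic* if it is regular and its distribution is positive and lies outside the set $\mathcal E$ for $\mathcal Z(G_\rho)$. For every $\rho$, almost every $\theta$ gives a generic network, because the exceptions lie in countably many zero sets of nonzero polynomials.

The *identified set* of a generic network with distribution $P_0$ is

$$I=\{\psi(H,\theta'):\ \mathcal Z(H)=\mathcal Z(G_\rho),\ P(H,\theta')=P_0\}.$$

By (R1) and (R2), this is the set of values that $\psi$ takes in the regular networks with distribution $P_0$. Distances between distributions below are in the maximum norm.

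**Theorem 14** *Suppose the latent variables are rich. Consider a generic network with distribution $P_0$, with $\mathcal Z(G_\rho)=\mathcal Z$ and with $I=\{\psi_0\}$. For every $\kappa>0$ there is a constant $C$ such that*

$$|\psi-\psi_0|\le C\,\|P-P_0\|$$

*for all networks with $P$ sufficiently near $P_0$ that either are $\kappa$-regular or have the form $(H,\theta)$ with $\mathcal Z(H)=\mathcal Z$.*

**Proof** Let $F$ be the causal polynomial obtained by multiplying $R(P,\psi)$ by a sufficiently high power of $P_{\mathbf x}(\mathbf z)$. Since $I$ is a single point, Lemma 13(3) gives:

(∗) If $\mathcal Z(H)=\mathcal Z$ and $H$ can produce $P_0$, then $H$ entails $F=0$.

Suppose the theorem fails. Then there is a sequence of networks $(\rho_j,\theta_j)$, all of the same one of the two kinds, with

$$P_j\to P_0,\qquad|\psi_j-\psi_0|>j\,\|P_j-P_0\|.$$

We may assume that it converges to a network $(\rho^*,\theta^*)$, whose distribution is $P_0$. We show that $\psi_j\to\psi_0$ and that

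$$F(\rho_j,\theta_j)=O(\|P_j-P_0\|).\tag{4}$$

For networks of the second kind, we may assume that $H$ is constant. Then $\psi(H,\theta^*)\in I$, and $F(\rho_j,\theta_j)=0$ by (∗).

For networks of the first kind, the limit is $\kappa$-regular. So its DAG $G^*$ satisfies $\mathcal Z(G^*)=\mathcal Z$ by (R2), and again $\psi_j\to\psi_0$. The weights $w_j(G^*)$ converge to a positive number.

Take $j$ large, and let $H$ be any DAG with $w_j(H)>0$ that does not entail $F=0$. The graph $H\cup G^*$ is contained in $G_{\rho_j}$, so it is a DAG. It can produce $P_0$ and does not entail $F=0$. By (∗), $\mathcal Z(H\cup G^*)\ne\mathcal Z$. Lemma 12 and $\kappa$-regularity now give a generator $f$ for $\mathcal Z$ with

$$c\,w_j(H)\,w_j(G^*)\le c\,w_j(H\cup G^*)\le|f(P_j)|/\kappa.$$

Since $f(P_0)=0$, it follows that $w_j(H)=O(\|P_j-P_0\|)$. There are finitely many such $H$, so Lemma 3 gives (4).

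In both cases, $P_{\mathbf x}(\mathbf z)$ stays bounded away from zero. So (4) implies $R(P_j,\psi_j)=O(\|P_j-P_0\|)$, and hence $R(P_0,\psi_j)=O(\|P_j-P_0\|)$. Thus $\psi_0$ is a root of $R(P_0,\cdot)$. It is simple by Lemma 13(2), so $|\psi_j-\psi_0|=O(\|P_j-P_0\|)$. This is a contradiction. ■

We can now define the intervals. By Theorem 8, choose $\kappa$ so that, for every profile, the network is $\kappa$-regular with $\mu$-probability at least $1-\alpha/2$. Let $\hat P_N$ be the empirical distribution, and put

$$\varepsilon_N=\sqrt{\frac{\log(4|\Omega|/\alpha)}{2N}}.$$

By Hoeffding's inequality, $\|\hat P_N-P\|\le\varepsilon_N$ with probability at least $1-\alpha/2$.

Call a network a *candidate* if its distribution is positive and within $\varepsilon_N$ of $\hat P_N$, and either

(a) it is $\kappa$-regular, or

(b) its profile is a single DAG and it is $N^{-1/4}$-regular.

Let $J^*_N$ be the smallest closed interval, possibly empty, containing the values of $\psi$ in all candidates.

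**Theorem 15 (Root-N or never)** *Suppose the latent variables are rich. The procedure $J_N^*$ is honest, and the following hold for every profile $\rho$.*

*(1) For almost every $\theta$ such that $I$ is a single point, the length of $J_N^*$ is $O_P(N^{-1/2})$.*

*(2) Let $J_N$ be any asymptotically valid procedure. For almost every $\theta$ such that $I$ is not a single point, the length of $J_N$ does not tend to zero in probability.*

**Proof** *Honesty.* For each $N$ and $\rho$, the true network is a candidate of kind (a) with probability at least $1-\alpha$ over the tables and the sample. This gives the second requirement of Definition 11.

For the first, a generic network has the same mechanisms as some $(G_\rho,\theta')$. By (R1) the latter is regular, and so is $N^{-1/4}$-regular for all large $N$. It is then a candidate whenever $\|\hat P_N-P\|\le\varepsilon_N$.

*Part (1).* Take a generic network with distribution $P_0$, with $\mathcal Z(G_\rho)=\mathcal Z$ and with $I=\{\psi_0\}$. Fix $t$, and suppose $\|\hat P_N-P_0\|\le tN^{-1/2}$. Then all candidates have distributions within $O(N^{-1/2})$ of $P_0$.

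Consider a candidate $(H,\theta')$ of kind (b). If $\mathcal Z(H)\not\subseteq\mathcal Z$, some generator for $\mathcal Z$ has size at least a constant times $N^{-1/4}$ at the candidate, although it vanishes at $P_0$. If $\mathcal Z(H)\subsetneq\mathcal Z$, then by (R1) some generator for $\mathcal Z(H)$ is nonzero at $P_0$, although it vanishes at the candidate. Both are impossible for large $N$. Hence $\mathcal Z(H)=\mathcal Z$.

Theorem 14 therefore applies to every candidate, and $J_N^*$ lies within $O(N^{-1/2})$ of $\psi_0$. The probability that $\|\hat P_N-P_0\|>tN^{-1/2}$ is at most $2|\Omega|e^{-2t^2}$, which proves (1).

*Part (2).* Let $\mathcal Z=\mathcal Z(G_\rho)$ have dimension $r$. Almost every $\theta_0$ is interior, gives a generic network, and is a point where $P(\rho,\cdot)$ has rank $r$. Suppose that at such a point $I$ has more than one member.

By Lemma 13(1) and continuity, there is a network $(H,\theta_1)$ with the same distribution and a different value of $\psi$, such that $\mathcal Z(H)=\mathcal Z$, the point $\theta_1$ is interior, and $P(H,\cdot)$ has rank $r$ there. Choose neighborhoods $U_0$ of $\theta_0$ and $U_1$ of $\theta_1$ with three properties:

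- both maps are submersions into the manifold part of $\mathcal Z$;
- $P(\rho,U_0)\subseteq P(H,U_1)$;
- the sets $\psi(\rho,U_0)$ and $\psi(H,U_1)$ are a positive distance $\gamma$ apart.

Under a submersion, a Borel subset of the image is null if and only if its preimage is null. So asymptotic validity implies the following for almost every $\theta\in U_0$. When the data come from $P(\rho,\theta)$, the interval $J_N$ meets $\psi(\rho,U_0)$ with lower limiting probability at least $1-\alpha$, and the same is true of $\psi(H,U_1)$. Its length is therefore at least $\gamma$ with lower limiting probability at least $1-2\alpha>0$. Countably many neighborhoods $U_0$ cover all the points $\theta_0$ in question. ■

The constant in (1) depends on $P_0$. The proof gives the same length along any sequence of networks whose distributions are within $O(N^{-1/2})$ of $P_0$, including networks whose DAGs are complete.

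Regular networks are faithful, so all regular networks with a given distribution have the same PAG. Every effect identified by the PAG thus falls under (1). So do some others. Consider the Verma graph

$$X_1\to X_2\to X_3\to X_4,\qquad X_2\leftarrow L\to X_4.$$

The edge $X_3\to X_4$ is invisible in its MAG, so it is confounded in some DAG with the same MAG (Zhang, 2008, Lemma 10). The PAG therefore does not identify $P_{x_3}(x_4)$. However, adjustment for $X_2$ is valid in every DAG with the same equality constraints, as we check at the end of Appendix B. So this effect falls under (1).

The closest earlier results concern weakenings of strong faithfulness. Spirtes and Zhang (2014) obtain uniform consistency under $k$-Triangle-Faithfulness in linear Gaussian models without latent variables, and Wang and Spirtes (2022) extend this beyond the Gaussian case. Zhao (2026) studies how weak edges affect the length of honest intervals under conditions related to triangle-faithfulness. Silva and Evans (2016) and Bucur et al. (2017) allow weak confounding, through sensitivity parameters and a prior on strengths respectively. To our knowledge, these works do not give a parametric rate with latent variables and arbitrary edge strengths, or the dichotomy of Theorem 15.

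## 6. Conclusion

In the discrete networks studied here, a PAG can be false and still predict well. Under proportional faithfulness, and with its dependences bounded away from zero, its polynomial consequences are in error by at most a multiple of the violation of its independences. With rich latent variables and generic tables, a causal effect either has honest intervals of parametric length or has no shrinking valid intervals.

The results have limits. Finite-sample coverage holds at each $\kappa$-regular network with positive $P$, and on average over $\mu$. It does not hold at every faithful network, which the results of Robins et al. (2003) rule out. The constants grow quickly with the number of variables. The endpoints of $J_N^*$ solve semialgebraic optimization problems, and we have no efficient algorithm for them.

Two questions seem worth pursuing. One is whether Lemma 12 holds when latent variables have few values. That would extend Theorem 15 to identification through rank constraints, since richness is used nowhere else. The other is how quickly honest intervals can approach $I$ when it is not a single point.

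## Appendix A. Many Confounders

The objection of Robins and Wasserman (1999) involves a number of potential confounders that grows with the sample size. Here we obtain constants that do not depend on that number.

Fix $\mathbf O$ and $b>0$. A *coin network with budget $b$* is a random network of the following kind.

- It has any finite number of latent variables, each a fair coin with no parents.
- The edges of some DAG operate independently, with probabilities $t_e$ satisfying $\sum_et_e\le b$.
- The rows of the tables of the observed variables are independent and uniformly distributed.

**Theorem 16** *Let $\mathcal S$ be a set of observed triples. Let $F$ be a causal polynomial that vanishes in every causal Bayesian network whose DAG d-separates all triples in $\mathcal S$. For each $\alpha>0$ there is a constant $K$, depending only on $\mathbf O,F,b$ and $\alpha$, such that in every coin network with budget $b$,*

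$$\Pr\Big(|F|\le K\max_{(A,B\mid\mathbf C)\in\mathcal S}\delta(A,B\mid\mathbf C)\Big)\ge1-\alpha.$$

**Proof** Expectations are over the tables, and constants depend only on $\mathbf O$, $F$ and $b$. For each triple in $\mathcal S$, sum $w(H)^2$ over the edge-minimal DAGs $H$ of positive weight that d-connect it. Let $W$ be the largest of these sums.

The minimal DAGs are the trees described in the proof of Lemma 6. In such a tree, each vertex has at most two parents, and only observed vertices have any. So it has at most $2n$ edges.

We show that $\mathbb EF^2\le CW$, and that $\mathbb Ef^2\ge cW$ for a minor $f$ of a triple attaining $W$. If $W=0$, the first bound suffices. Otherwise the theorem follows from Markov's inequality and the second part of Proposition 7, since $f$ has degree at most $2n$ in the tables.

*Upper bound.* Let $E_A$ be the operator that averages a mechanism uniformly over the values of its parent $A$. Introduce a variable $z_e$ for each edge, and put

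$$p_V^z=\prod_{A\in\mathbf{Pa}(V)}\big(E_A+z_{A\to V}(1-E_A)\big)\,p_V.$$

For $z_e\in[0,1]$ this is a mechanism. Setting $z_e=0$ removes $e$, and setting all variables to one recovers $p_V$.

Let $d\ge1$ bound the degree of $F$, and write $\mathbb EF(p^z)^2=\sum_\gamma c_\gamma z^\gamma$. The coefficients have three properties.

First, $c_\gamma=0$ unless the graph $\{e:\gamma_e>0\}$ d-connects a triple of $\mathcal S$. Otherwise $F(p^z)$ vanishes whenever $z$ is supported on this graph.

Second,

$$|c_\gamma|\le\|F\|^2|\Omega|^{2d}\prod_e\binom{2d}{\gamma_e}(2t_e)^{\gamma_e}.$$

To see this, note that $1-E_A$ annihilates every table that does not involve $A$. So the coefficient of $\prod_{e\in T}z_e$ in $p_V^z$ is bounded by $\prod_{e\in T}2t_e$. Each probability is a sum of at most $|\Omega|$ averages, over the coins, of products of mechanisms. Each mechanism occurs at most $2d$ times in a monomial of $F^2$, and the binomial coefficients count which occurrences supply each $z_e$.

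Third, $c_\gamma=0$ if $\gamma_e=1$ for some edge $e=(A\to V)$. Permuting the values of $A$ in all tables of $V$ preserves the distribution of the tables. In each term contributing to $c_\gamma$, this changes only the one factor containing $1-E_A$. That factor averages to zero over the permutations.

Now $\sum_{j\ge2}\binom{2d}{j}(2t)^j\le9^dt^2$ for $t\le1$, and every connecting graph contains a minimal one. Hence

$$\mathbb EF^2\le C\,|\mathcal S|\,9^{2nd}\,W\prod_e(1+9^dt_e^2)\le C'W.$$

*Lower bound.* Let $g$ be a polynomial of degree at most $2n$ in the rows of the tables. Equivalence of norms on a single simplex gives $\mathbb E\|\nabla_ig\|^2\le C\,\mathbb E\,\mathrm{Var}_i(g)$, where the gradient and variance are taken in row $i$. Each component of the orthogonal Hoeffding decomposition of $g$ involves at most $2n$ rows, so $\sum_i\mathbb E\,\mathrm{Var}_i(g)\le2n\,\mathbb Eg^2$. Iterating gives

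$$\sum_{j\le n}\mathbb E\|\nabla^jg\|^2\le C\,\mathbb Eg^2,\tag{5}$$

whatever the number of rows.

Let $f$ be the minor used in the proof of Lemma 6, and let $H$ be a minimal connecting tree. Call an edge *strong* if $t_e>1/2$. There are at most $2b$ strong edges. For each non-root vertex $V$ of $H$, let $\mathbf T_V$ consist of its parents in $H$ and its parents along strong edges.

Differentiate $f$ once in each table $\theta_{V,\mathbf T_V}$, in the direction $\zeta_V\prod_{A\in\mathbf{Pa}_H(V)}\zeta_A/k_V$ of equation (6) below. The result is

$$\partial_Hf=\Big(\prod_V\Pr(\mathbf{Pa}_\Gamma(V)=\mathbf T_V)\Big)D_Hf(p),$$

where $D_Hf(p)$ is the corresponding derivative in the mechanisms. The product is at least $4^{-b}w(H)$, because $\max(t,1-t)\ge4^{-t}$.

The directions have bounded norm, and each set of tables is used by at most $2^{2b}$ trees. So (5) gives

$$\mathbb Ef^2\ge c\sum_Hw(H)^2\,\mathbb E(D_Hf(p))^2.$$

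It remains to bound $\mathbb E(D_Hf(p))^2$ below by a positive constant.

At uniform mechanisms, equation (7) gives $D_Hf\ge|\Omega|^{-3}$. Measure the distance between two mechanisms by their absolute difference, summed over $\Omega$ and averaged over the coins. In this distance, $D_Hf$ is Lipschitz with a constant depending only on $\mathbf O$. So it suffices to show, for fixed $\eta>0$, that each mechanism is within $\eta$ of uniform with probability bounded below. These events are independent for different mechanisms.

Call a table *heavy* if its coefficient in (1) is at least $\beta$. There are at most $1/\beta$ heavy tables for $V$. They have bounded size, since the coefficient of a table with $k$ parents is at most $(b/k)^k$. So with probability bounded below in terms of $\beta$ and $\eta$, they are all within $\eta/2$ of uniform.

The other tables are independent of these. Their contribution to $p_V-1/k_V$ has mean zero and variance at most $\beta$ at each argument. Its expected size is therefore at most $|\Omega|\sqrt\beta$. For small enough $\beta$, its size is at most $\eta/2$ with probability at least $1/2$. ■

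**Corollary 17** *For each unconditional effect $\psi=P_{\mathbf x}(\mathbf y)$ and each $b$ and $\alpha$, there is an interval procedure with the following properties. Its coverage, averaged over the tables, is at least $1-\alpha$ for every $N$ and every coin network with budget $b$. Its length is $O_P(N^{-1/2})$ at every positive distribution whose independences are exactly those of a PAG that identifies $\psi$.*

**Proof** For each PAG $\mathcal P$ that identifies $\psi$, take a formula $a_{\mathcal P}/b_{\mathcal P}$ as in Corollary 10. Let $h_{\mathcal P}$ be the product, over the triples not separated in $\mathcal P$, of the sum of their squared minors. Put

$$F_{\mathcal P}(P,\psi)=h_{\mathcal P}(P)\big(b_{\mathcal P}(P)\psi-a_{\mathcal P}(P)\big).$$

A DAG with all the separations of $\mathcal P$ either is represented by $\mathcal P$ or entails $h_{\mathcal P}=0$. So Theorem 16 applies to $F_{\mathcal P}$. Choose $K$ so that the finitely many resulting inequalities hold together with probability at least $1-\alpha/2$.

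Report the smallest interval containing every $\psi'\in[0,1]$ that satisfies these inequalities together with some distribution $P'$ within $\varepsilon_N$ of $\hat P_N$. Coverage follows from the choice of $K$ and $\varepsilon_N$.

At a distribution of the stated kind, $h_{\mathcal P}b_{\mathcal P}>0$ for its PAG, while the separated triples have dependence $O_P(N^{-1/2})$ under $P'$. This gives the length. ■

## Appendix B. Proofs of the Lemmas

### Proof of Lemma 3

Fix $\theta$. Let $\Gamma_1,\dots,\Gamma_d$ be independent copies of $\Gamma$, and let $U$ be their union. Obtain a random variable $\Phi$ from $F$ by evaluating the $i$th factor of each monomial at $(\Gamma_i,\theta)$. Then $|\Phi|\le\|F\|$, and $\mathbb E\Phi=F(\rho,\theta)$ by (2).

Suppose $H$ entails $F=0$ and $\Pr(U\subseteq H)>0$. Conditionally on $U\subseteq H$, the graphs $\Gamma_i$ are still independent and identically distributed, with independent parent sets. Equation (1), applied to their conditional distribution, defines a causal Bayesian network with DAG $H$. By (2), $\mathbb E[\Phi\mid U\subseteq H]$ is the value of $F$ in that network, which is zero.

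Thus $\mathbb E[\Phi\,1\{U\subseteq H\}]=0$ for every $H$ that entails $F=0$. These DAGs are closed under taking subgraphs. Induction on the number of edges therefore gives $\mathbb E[\Phi\,1\{U=H\}]=0$ for each of them. Consequently,

$$|F(\rho,\theta)|\le\|F\|\sum_H\Pr(H\subseteq U),$$

where the sum is over the subgraphs of $G_\rho$ that do not entail $F=0$.

If $H\subseteq U$, its edges can be partitioned into sets $H_1,\dots,H_d$ with $H_i\subseteq\Gamma_i$. There are $d^{|H|}$ such partitions to consider. Each succeeds with probability $\prod_iw(H_i)\le w(H)$. Finally, $\sum_{H\subseteq G_\rho}d^{|H|}\le(d+1)^M$. ■

### Proof of Lemma 6

Suppose $H$ d-connects $A$ and $B$ given $\mathbf C$. We first reduce $H$ to a tree, as in the usual proofs that d-separation is complete (Geiger et al., 1990; Meek, 1995).

Choose an active path $\pi$ with the fewest colliders. From each collider choose a shortest directed path to $\mathbf C$, called its *descent*.

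Suppose the descent of a collider $Y$ meets $\pi$ again, first at $Y'$. Replace the section of $\pi$ between $Y$ and $Y'$ by that part of the descent. The new path is active, and $Y$ is no longer a collider. If $Y'$ becomes a new collider, the removed section began with an edge out of $Y'$. By acyclicity, that section then contained a further collider. In either case the number of colliders falls, which is impossible.

Similarly, if two descents meet, routing $\pi$ through their first meeting point replaces at least two colliders by one. So $\pi$ and the descents form a tree $H_0\subseteq H$.

Call $A$, $B$ and the ends of the descents *terminals*. No other vertex of the tree lies in $\mathbf C$. A *family* consists of a non-root vertex of $H_0$ and its parents in $H_0$. Each terminal lies in exactly one family, and every other vertex of the tree lies in exactly two.

For each variable $V$, let $\zeta_V$ be $1$ at its first value, $-1$ at its second, and zero elsewhere. Give each non-root vertex of $H_0$ the mechanism

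$$p_V=\frac1{k_V}\Big(1+\tau_V\,\zeta_V\prod_{A'\in\mathbf{Pa}_{H_0}(V)}\zeta_{A'}\Big),\tag{6}$$

and make all other mechanisms uniform.

Expand the product of the mechanisms, and sum over the variables outside $\{A,B\}\cup\mathbf C$. A term corresponds to a set of families. It survives only if each non-terminal vertex lies in zero or two of them. Since $H_0$ is connected, only the empty set and the full set survive. The term for the full set vanishes when we also sum over $A$ or over $B$.

Let $u$ denote uniform probabilities. The minor at the first values of all the variables is therefore

$$f=u(a,b,\mathbf c)\,u(\mathbf c)\prod_{Y\text{ non-terminal}}\frac2{k_Y}\ \prod_{V\text{ non-root}}\tau_V.\tag{7}$$

Now let $\theta_{V,\mathbf T}$ be (6) with $\tau_V=1$ when $V$ is a non-root vertex and $\mathbf T\supseteq\mathbf{Pa}_{H_0}(V)$. Let all other tables be uniform. The mechanisms (1) then have the form (6), with $\prod_V\tau_V=w(H_0)\ge w(H)$. The lemma follows from (7). ■

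### Proof of Lemma 12

The *latent projection* of a DAG is a graph on $\mathbf O$. It has $A\to B$ if the DAG has a directed path from $A$ to $B$ whose interior vertices are latent. It has $A\leftrightarrow B$ if some latent vertex has such paths to both $A$ and $B$.

Call a nonempty set $S\subseteq\mathbf O$ *connected* if it is connected by bi-directed edges within $S$. Let $\mathrm{pa}(S)$ be the set of parents of its members in the projection, and put $h(S)=S\setminus\mathrm{pa}(S)$.

A connected set is *intrinsic* if it can be reached from $\mathbf O$ by repeating two operations: passing to a bi-directed component of the current set, and deleting a vertex with no child in the current set.

We use the following consequence of the parameterization of the nested Markov model.

**Proposition 18 (Evans and Richardson, 2019)** *For a DAG $H$, let*

$$D_H=\sum_{S\text{ intrinsic}}\ \prod_{V\in h(S)}(k_V-1)\prod_{V\in\mathrm{pa}(S)}k_V.$$

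*There are a rational map $\Psi_H$ into $\mathbb R^{D_H}$, defined at every positive distribution on $\Omega$, and a polynomial map $\Phi_H$, such that $P=\Phi_H(\Psi_H(P))$ for every positive $P$ that $H$ can produce.*

The argument below adapts the analysis of tangent spaces at the uniform distribution in Evans (2018). The additional point is that each tangent direction is attained with size at least proportional to $w(H)$.

*Step 1: counting directions.* For connected $S$, let $\Lambda_S$ be the space of functions of $S\cup\mathrm{pa}(S)$ that sum to zero over each variable of $h(S)$. It is the direct sum of the usual orthogonal interaction spaces of the sets $T$ satisfying

$$h(S)\subseteq T\subseteq S\cup\mathrm{pa}(S).\tag{8}$$

Let $\Lambda(H)$ be the sum of the spaces $\Lambda_S$ over all connected $S$. We claim that $D_H\le\dim\Lambda(H)$. It suffices to show that no $T$ satisfies (8) for two different intrinsic sets.

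Suppose $T$ satisfies (8) for intrinsic $S$ and $S'$. In a topological order, the last vertex of $S\cup\mathrm{pa}(S)$ belongs to $h(S)$, and so is the last vertex of $T$. The same holds for $S'$. Thus $S\cup S'$ is connected.

Every vertex of $S'\setminus S$ has a child in $S\cup S'$, because $h(S')\subseteq S\cup\mathrm{pa}(S)$. So no operation on the way from $\mathbf O$ to $S$ can be the first to remove a vertex of $S\cup S'$. Hence $S'\subseteq S$, and by symmetry $S=S'$.

*Step 2: attaining the directions.* The space $\Lambda_S$ is spanned by products $\prod_{V\in S}\phi_V\prod_{A\in\mathrm{pa}(S)}\gamma_A$ of functions of single variables, where each $\phi_V$ sums to zero. Attach each factor $\gamma_A$ to one child of $A$ in $S$. In this way we obtain a basis $\chi_1,\dots,\chi_D$ of $\Lambda(H)$, with $D\le|\Omega|$, of the form

$$\chi_j=\prod_{V\in S_j}g_{j,V}.$$

Here $g_{j,V}$ depends only on $V$ and its parents in the projection, and sums to zero over $V$. After rescaling, $|g_{j,V}|\le1/D$. Given $\tau\in[-1,1]^D$, multiply one factor $g_{j,V}$ for each $j$ by $\tau_j$ in the construction that follows.

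Choose a bi-directed spanning tree of each $S_j$. For each edge $e$ of that tree, let a latent vertex responsible for $e$ generate an independent fair sign $\sigma_{j,e}$.

Say that a vertex *fails* if its parent set in $\Gamma$ omits one of its parents in $H$, or if one of its latent parents in $H$ fails. Define the tables as follows.

- A failing latent variable takes a reserved value.
- Any other latent variable records its own signs, the values of its observed parents in $H$, and the records of its latent parents in $H$. With the reserved value, this requires at most $2^{(n-1)|\Omega|}|\Omega|+1\le2^{n|\Omega|}$ values.
- A failing observed variable is uniform.
- Any other observed variable $V$ has the distribution

$$\frac1{k_V}\Big(1+\sum_{j:\,V\in S_j}g_{j,V}\prod_{e\ni V}\sigma_{j,e}\Big).$$

Condition on $\Gamma$, which determines the failures. Multiply these distributions and average over the signs. A term assigns indices $j$ to some of the vertices. It survives only if, for every $j$, the vertices assigned $j$ are all of $S_j$ or none, since otherwise some sign occurs exactly once. Averaging over $\Gamma$ gives

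$$P=u\cdot\Big(1+\sum_jw_j\tau_j\chi_j+\text{terms containing two different }\tau\text{'s}\Big).\tag{9}$$

Here $u$ is uniform, and $w_j$ is the probability that no member of $S_j$ fails. In particular, $w(H)\le w_j\le1$.

*Step 3: comparing the DAGs.* Take first the profile to be $H$ itself. The map (9) has rank $D$ at $\tau=0$, so $\dim\mathcal Z(H)\ge\dim\Lambda(H)$. Proposition 18 gives $\dim\mathcal Z(H)\le D_H$. By Step 1, these three numbers are equal.

Let $Q_H$ be the differential of $\Phi_H\circ\Psi_H$ at $u$. By (9), $H$ can produce $u\cdot(1+t\chi_j)$ for small $t$. So $Q_H$ is the identity on $\Lambda(H)$. Since its rank is at most $D_H$, its image is exactly $\Lambda(H)$. All of this applies equally to $G$.

Now $\mathcal Z(G)$ is a proper subvariety of the irreducible set $\mathcal Z(H)$, and so has smaller dimension. Hence some $\chi_j$ lies outside $\Lambda(G)$, and $Q_G\chi_j\ne\chi_j$.

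Clear the denominator in a suitable coordinate of $\Phi_G(\Psi_G(P))-P$. This gives a polynomial that vanishes on $\mathcal Z(G)$ and has nonzero derivative at $u$ in the direction $\chi_j$. All generators for $\mathcal Z(G)$ vanish at $u$, so one of them, $f$, also has nonzero derivative in this direction. Thus there are $c_0>0$ and $t_0\in(0,1]$ with

$$|f(u\cdot(1+t\chi_j))|\ge c_0t\qquad(0\le t\le t_0).$$

For an arbitrary profile, put $\tau_j=t_0$ in (9) and set the other coordinates to zero. Then $|f|\ge c_0t_0\,w(H)$. There are finitely many pairs $(G,H)$, so one constant serves for all. ■

### Proof of Lemma 13

We use standard facts about semialgebraic sets (Bochnak et al., 1998, Sections 2.8 and 3.3). A nonempty semialgebraic set $S$ has the same dimension as its Zariski closure, and $\overline S\setminus S$ has smaller dimension. The singular points of $\mathcal Z$ form a proper subvariety, outside which $\mathcal Z$ is an $r$-dimensional manifold. Put those points in $\mathcal E$.

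For each $H$ with $\mathcal Z(H)=\mathcal Z$, let $\Theta_H$ be the set of interior points of $\Theta$ at which the Jacobians of both $P(H,\cdot)$ and $(P,\psi)(H,\cdot)$ have maximal rank. This set is open, dense and semialgebraic. The first of the two ranks is $r$.

For each open ball $B$ with rational center and radius, let $S=P(H,B\cap\Theta_H)$. Put the Zariski closure of $\overline S\setminus S$ in $\mathcal E$. If $B$ meets the fiber over $P_0$, then $P_0\in\overline S$. Since $P_0\notin\mathcal E$, we have $P_0\in S$. Thus $\Theta_H$ is dense in the fiber, which proves (1).

Call $H$ *algebraic* if the second rank is also $r$. In characteristic zero, the generic Jacobian rank of a list of rational functions equals its transcendence degree. So for algebraic $H$, the function $\psi(H,\cdot)$ has a minimal polynomial over the function field of $\mathcal Z$.

Multiply the distinct minimal polynomials obtained in this way, and clear denominators, to obtain $R(P,t)$. If no DAG is algebraic, put $R=1$. Otherwise $R$ has no repeated factor over the function field, so neither its discriminant nor its leading coefficient vanishes identically on $\mathcal Z$. Put their zero sets in $\mathcal E$. This proves (2).

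Under the hypothesis of (3), the fiber contains a point of $\Theta_H$. Near that point it is a manifold whose tangent space is the kernel of $dP$. Since $\psi$ is constant on the fiber, $d\psi$ vanishes on this kernel. The two ranks are therefore equal, and $H$ is algebraic. So $R(P,\psi)$ is zero as a rational function of $\theta$. ■

### The Verma graph

We verify the claim made after Theorem 15. By Step 3 above, DAGs with the same $\mathcal Z$ have the same space $\Lambda$. They therefore have the same collection of sets $T$ satisfying (8) for some connected $S$. Call these sets *present*. In the Verma graph, writing $i$ for $X_i$, the nonempty sets that are absent are $13$, $14$, $123$ and $134$.

Consider any latent projection with this collection. Since $13$ and $14$ are absent, $1$ has no edge to $3$ or $4$. Since $1234$ is present, there is an arrowhead at $2$ on an edge from $1$. Since $123$ is absent, there is none on an edge from $3$. The presence of $1234$ then also requires $2\leftrightarrow4$, and an arrowhead at $4$ on an edge from $3$.

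The edge $2\to4$ would make $14$ present. The connected set that makes $23$ present cannot contain $2$, or $123$ would be present too. Hence $2\to3$. The edge $3\leftrightarrow4$ would now make $134$ present, so $3\to4$.

Thus $3$ has $2$ as its only parent and has no bi-directed edges. Adjustment for $X_2$ is therefore valid.

## References

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

Yu. A. Brudnyi and M. I. Ganzburg. On an extremal problem for polynomials in n variables. *Mathematics of the USSR-Izvestiya*, 7:345–356, 1973.

I. G. Bucur, T. Claassen, and T. Heskes. Robust causal estimation in the large-sample limit without strict faithfulness. In *Artificial Intelligence and Statistics*, 2017.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8:233–248, 2001.

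L. Chen and J. M. Mooij. Complete causal identification from ancestral graphs under selection bias. arXiv:2603.26301, 2026.

N. Cornia and J. M. Mooij. Type-II errors of independence tests can lead to arbitrarily large errors in estimated causal effects: An illustrative example. In *UAI Workshop on Causal Inference: Learning and Prediction*, pages 35–42, 2014.

R. J. Evans. Margins of discrete Bayesian networks. *The Annals of Statistics*, 46:2623–2656, 2018.

R. J. Evans and T. S. Richardson. Smooth, identifiable supermodels of discrete DAG models with latent variables. *Bernoulli*, 25:848–876, 2019.

D. Geiger, T. Verma, and J. Pearl. Identifying independence in Bayesian networks. *Networks*, 20:507–534, 1990.

A. Jaber, J. Zhang, and E. Bareinboim. Causal identification under Markov equivalence: Completeness results. In *International Conference on Machine Learning*, 2019.

A. Jaber, A. Ribeiro, J. Zhang, and E. Bareinboim. Causal identification under Markov equivalence: Calculus, algorithm, and completeness. In *Advances in Neural Information Processing Systems*, 2022.

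S. Kalikow. Random Markov processes and uniform martingales. *Israel Journal of Mathematics*, 71:33–54, 1990.

C. Meek. Strong completeness and faithfulness in Bayesian networks. In *Uncertainty in Artificial Intelligence*, pages 411–418, 1995.

J. Pearl. *Causality: Models, Reasoning, and Inference*. Cambridge University Press, 2000.

T. Richardson and P. Spirtes. Ancestral graph Markov models. *The Annals of Statistics*, 30:962–1030, 2002.

J. M. Robins and L. Wasserman. On the impossibility of inferring causation from association without background knowledge. In C. Glymour and G. F. Cooper, editors, *Computation, Causation, and Discovery*. MIT Press, 1999.

J. M. Robins, R. Scheines, P. Spirtes, and L. Wasserman. Uniform consistency in causal inference. *Biometrika*, 90:491–515, 2003.

R. Silva and R. Evans. Causal inference through a witness protection program. *Journal of Machine Learning Research*, 17, 2016.

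P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. Springer, 1993.

P. Spirtes and T. Richardson. A polynomial time algorithm for determining DAG equivalence in the presence of latent variables and selection bias. In *International Workshop on Artificial Intelligence and Statistics*, 1996.

P. Spirtes and J. Zhang. A uniformly consistent estimator of causal effects under the k-Triangle-Faithfulness assumption. *Statistical Science*, 29:662–678, 2014.

C. Uhler, G. Raskutti, P. Bühlmann, and B. Yu. Geometry of the faithfulness assumption in causal inference. *The Annals of Statistics*, 41:436–463, 2013.

S. Wang and P. Spirtes. A uniformly consistent estimator of non-Gaussian causal effects under the k-Triangle-Faithfulness assumption. In *Conference on Causal Learning and Reasoning*, 2022.

J. Zhang. Causal reasoning with ancestral graphs. *Journal of Machine Learning Research*, 9:1437–1474, 2008.

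J. Zhang and P. Spirtes. Strong faithfulness and uniform consistency in causal inference. In *Uncertainty in Artificial Intelligence*, 2003.

R. Zhao. How long must an honest confidence interval be after causal discovery? Benign and malignant weak edges. arXiv:2611.30256, 2026.
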